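\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}

\title{An optimal race with infinitely many phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aftalion and Tr\'elat approximate the optimal race of a runner with motor control by three phases, the middle one being a turnpike on which the anaerobic energy decreases linearly. We show that on long races this description cannot be extended to their more realistic oxygen uptake, which has a small peak. Suppose that the uptake is piecewise affine with a single highest point, and that the parameters satisfy four explicit inequalities. Then on a long enough race every optimal strategy keeps the energy exactly constant, except for a bounded time at each end. For the parameter values of Aftalion and Tr\'elat and long enough races, the energy leaves this value through infinitely many oscillations, so that no formula with finitely many smooth phases is exact. In the limit of a large energy reserve, we find the sharp distance beyond which the constant phase occupies a positive fraction of the race.
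\end{abstract}

\section{Introduction}

Since the work of Keller \cite{K}, an optimal race has usually been described by a few phases: a start, a long part at even pace, and a finish. We ask how far such a description can go when the model includes both motor control and a measured profile of oxygen uptake.

Let us recall the model of Aftalion and Tr\'elat \cite{AT}. A runner has position $x$, velocity $v$, propulsive force $f$ per unit mass and anaerobic energy $e$. As in \cite{AB}, the aerobic power $\sigma$ is a function of $e$. As in \cite{LB}, the force responds to a neural drive $u$, which is the control. On a distance $d$, the problem is
\begin{equation}\label{model}
\begin{aligned}
&\min\ J=\int_0^{t_f}\Big(1+\frac\alpha2u^2\Big)dt,\\
&\dot x=v, && x(0)=0,\quad x(t_f)=d,\\
&\dot v=f-v/\tau, && v(0)=v^0,\\
&\dot f=\gamma\big(u(F-f)-f\big), && f\ge0,\\
&\dot e=\sigma(e)-fv, && e(0)=e^0,\quad e\ge0,\quad e(t_f)=0.
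\end{aligned}
\end{equation}
All the parameters are positive. We minimize over $t_f$, $u\in L^2(0,t_f)$ and $f(0)\in[0,F]$. Then $f<F$ for $t>0$, and $0<v\le\max(v^0,\tau F)$.

When the maximum of $\sigma$ is a plateau, \cite{AT} derives an approximate velocity in three phases and checks it numerically. In the central phase, $v$ and $f$ are constant and $e$ decreases linearly. This rests on the linear turnpike theorem \cite{T}, which applies to constant $\sigma$. In order to match the measurements of \cite{H}, Section~4 of \cite{AT} then adds a small peak to $\sigma$, and finds a dip in the simulated velocity on $1500$\,m. One could expect that one or two more phases would account for this peak at all distances.

We prove that this is not so. On long races the dip becomes almost the whole race, and no anaerobic energy is spent during it. Moreover, the optimal way out of it has infinitely many phases.

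Both effects have ancestors in control theory. Gugat, Schuster and Zuazua \cite{GSZ} obtain turnpikes reached in finite time for linear systems, by putting a nonsmooth tracking term in the cost. Here the system is nonlinear, the corner is in the dynamics, and it may be arbitrarily weak. An accumulation of switchings at the end of a singular arc is the Fuller phenomenon \cite{F,M,ZB}. Closest to our situation is the variational problem of Berkovitz and Pollard \cite{BP}, which balances $\int|y|$ against $\int\ddot y^2$. The equation $y^{(4)}=-\operatorname{sign}y$ and its relatives are studied in \cite{B,BM,DGP}, and we claim no novelty for this local mechanism. Our task is to prove that the global minimizers of \eqref{model} reach a singular arc and avoid the two exceptional exits which do not oscillate. We know of no earlier result of this kind for a runner. We also use two standard tools of turnpike theory: dissipativity \cite{FG}, and repeated comparison with trajectories passing through the steady state \cite{EGPZ}.

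Section~2 gives the assumptions. In Section~3 we state the results and treat the central part of the race. Section~4 deals with the final part and Section~5 with the critical distance. A simplified fourth-order problem is solved in the Appendix.

\section{A runner with a peak of oxygen uptake}

Throughout, $\sigma$ is continuous on $[0,\infty)$, has finitely many affine pieces, and is positive on $[0,e^0]$. It reaches its maximum $\sigma_*$ at a single point $e_*\in(0,e^0)$, with slope $a_->0$ on the left and $-a_+<0$ on the right. We set
\[
\beta=\frac2\tau,\quad v_*=\sqrt{\tau\sigma_*},\quad f_*=\frac{v_*}\tau,\quad h(f)=\frac f{F-f},\quad \varphi=h^2,\quad M=\varphi'(f_*),
\]
and we assume
\begin{equation}\label{H}
f_*<F,\qquad b:=1+\frac\alpha2\big(\varphi(f_*)-Mf_*\big)>0,\qquad a_+<\beta,\qquad \sigma(e^0)<Fv^0 .
\end{equation}
Note that $\varphi''=2F(F+2f)/(F-f)^4>0$ on $[0,F)$.

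We call \emph{reference runner} the one of \cite[Section~4]{AT}, with the value of $\alpha$ of \cite[Section~2]{AT}:
\[
\tau=1.032,\quad F=8,\quad \gamma=0.0025,\quad \alpha=10^{-5},\quad e^0=4651,\quad v^0=1 .
\]
The function $\sigma$ interpolates the following values, the last piece being continued beyond $e^0$:
\[
\begin{array}{c|ccccc}
e&0&697.65&2251&2651&4651\\\hline
\sigma&20&22&22&22.8&6
\end{array}
\]
Thus $e_*=2651$, $a_-=0.002$, $a_+=0.0084$, $v_*=4.8507\ldots$, $f_*=4.7003\ldots$ and $0.9999<b<1$. In particular \eqref{H} holds.

\section{Main results and turnpike estimates}

\begin{theorem}\label{th1}
Assume \eqref{H}. There are $d_0,T_0,C$ such that, for $d\ge d_0$, problem \eqref{model} has a solution, and every solution satisfies
\[
e(t)=e_*,\qquad f(t)v(t)=\sigma_*,\qquad |v(t)-v_*|\le C\exp(-\beta t)\qquad\text{for }T_0\le t\le t_f-T_0 .
\]
\end{theorem}

Let $t_2$ be the largest time such that $e=e_*$ on $[T_0,t_2]$.

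\begin{theorem}\label{th2}
For the reference runner and all large enough $d$, every solution of \eqref{model} has the following properties. The zeros of $e-e_*$ in a right neighbourhood of $t_2$ are simple and form an infinite sequence $t_2+s_n$, with $s_n\downarrow0$. The velocity fails to be $C^4$ at each of them. There are $\Lambda>1$ and $c,C>0$, depending on the solution, such that
\[
\frac{s_n}{s_{n+2}}\to\Lambda,\qquad c\,s_n^4\le\max_{s_{n+1}\le s\le s_n}|e(t_2+s)-e_*|\le C s_n^4 .
\]
\end{theorem}

\begin{corollary}
For such a solution, $v$ is not made of finitely many smooth pieces. Any function $\tilde e$ made of at most $N$ monotone pieces satisfies $\|\tilde e-e\|_\infty\ge\Lambda^{-2N-o(N)}$.
\end{corollary}

\begin{proof}
The first $N+2$ oscillations have amplitude at least $\Lambda^{-2N-o(N)}$. If the error is smaller than all these amplitudes, $\tilde e-e_*$ alternates in sign at $N+2$ points. This requires $N+1$ monotone pieces.
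\end{proof}

To locate the onset of the constant phase, we consider for $L\ge1$ the problem $(P_L)$ obtained from \eqref{model} by replacing $\sigma(e)$ with $\sigma(e/L)$ and $e^0$ with $Le^0$. A large $L$ means that the reserve lasts much longer than the transients of $v$ and $f$.

\begin{theorem}\label{th3}
Assume \eqref{H}, and let $d_{\min}<d_c<\infty$ be defined by \eqref{dc} below. Fix $D>d_{\min}$ and let $d=LD$. For large $L$, problem $(P_L)$ has a solution. For every solution, the distance run with $e=Le_*$ is
\[
L\max(D-d_c,0)+o(L)\qquad\text{as }L\to\infty .
\]
\end{theorem}

Let us comment on these results. For the reference runner, the central phase of \cite{AT} would take $e$ linearly from $2651$ to about $698$, at a velocity tending to $\sqrt{22\tau}\simeq4.76$ as $d\to\infty$. The optimal energy stays at $2651$ and the velocity tends to $v_*\simeq4.85$. Theorem~\ref{th1} holds however low the peak is. Hence, at large distances, the linear decrease of energy is not stable under small perturbations of a plateau. If the terms in $\alpha$ are neglected, \eqref{dc} gives $d_c\simeq2.1$\,km for the reference runner. This figure is only indicative for $L=1$: we do not compute the distances from which Theorems~\ref{th1} and~\ref{th2} apply.

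We now prove Theorem~\ref{th1}. We work with $(P_L)$, and the constants $c,C>0$ do not depend on $L$ or $d$. We write
\[
z=e-Le_*,\qquad g(z)=\sigma_*-\sigma(e_*+z/L),\qquad \omega=u-h(f),
\]
so that $\dot f=\gamma(F-f)\omega$. The \emph{steady state} is $(z,v,f)=(0,v_*,f_*)$, with $\omega=0$.

\subsection{Rewriting the cost}

For $M'\ge M$, define the bounded functions
\[
j(f)=\min\Big(\frac f{(F-f)^2},M'\Big),\qquad \tilde h=(F-f)j,\qquad \psi=2fj-\tilde h^2 .
\]
The equation for $f$ gives
\begin{equation}\label{usq}
u^2=(u-\tilde h(f))^2+\psi(f)+\frac2\gamma j(f)\dot f .
\end{equation}
Where $j<M'$, and in particular near $f_*$, we have $\tilde h=h$ and $\psi=\varphi$. Elsewhere $\tilde h^2\le M'f$, so $\psi\ge M'f$. Hence $\psi$ lies above every tangent to $\varphi$ with slope in $(0,M']$, and strictly so except at the point of tangency.

Take $M'=M$. Then $\Psi(f):=\psi(f)-\varphi(f_*)-M(f-f_*)\ge c(f-f_*)^2$ on $[0,F]$. Set
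\[
\lambda=\frac b{2\sigma_*},\qquad \mu_*=\frac{b}{v_*}+\frac{\alpha M}{2\tau}=\frac{1+\alpha\varphi(f_*)/2}{v_*}.
\]
We use \eqref{usq}, together with $f-f_*=\dot v+(v-v_*)/\tau$ and $\frac d{dt}(e+v^2/2)=\sigma_*(1-v^2/v_*^2)-g(z)$. This yields
\begin{equation}\label{id}
1+\frac\alpha2u^2=\mu_*v+\ell+\dot S,
\end{equation}
where
\[
\ell=\lambda g(z)+\frac b2\Big(1-\frac v{v_*}\Big)^2+\frac\alpha2\Big(\Psi(f)+(u-\tilde h)^2\Big),\qquad
S=\lambda\Big(e+\frac{v^2}2\Big)+\frac{\alpha M}2v+\frac\alpha\gamma\int_0^fj .
\]
Thus each piece of an optimal trajectory minimizes $\int\ell$ among the admissible pieces, of any duration, with the same end values of $(x,v,f,e)$. Moreover,
\begin{equation}\label{coer}
\ell\ge c\Big(\min(|z|/L,1)+(v-v_*)^2+(f-f_*)^2+\dot v^2+\dot f^2\Big).
\end{equation}
If $I$ is an interval of length at least $1$ and $\delta$ is small, it follows that
\begin{equation}\label{sup}
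\int_I\ell\le\frac\delta{L^2}\quad\Longrightarrow\quad \sup_I\big(|z|+|v-v_*|+|f-f_*|\big)+\|\omega\|_{L^2(I)}\le \frac{C\sqrt\delta}L .
\end{equation}
For $v$ and $f$ this is Sobolev's inequality. For $z$, each unit interval contains a point where $|z|\le C\delta/L$, and we integrate $\dot z=-g(z)+\sigma_*-fv$ from that point.

\subsection{Reaching and leaving the steady state}

Fix a smooth nonincreasing function $\chi$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$.

\begin{lemma}\label{conn}
Let $\rho>0$ be small. A state with $|z|\le L\rho^2$, $|v-v_*|\le\rho$ and $|f-f_*|\le\rho$ can be steered to the steady state, and reached from it, in time $T=1+L\rho$ and with $\int\ell\le C(L\rho^3+\rho/L)$.
\end{lemma}

\begin{proof}
With $q=fv-\sigma_*$ and $\eta=(v^2-v_*^2)/2$, the dynamics read
\[
q=-g(z)-\dot z,\qquad \dot\eta=q-\beta\eta .
\]
We may therefore prescribe a smooth $z$ and recover $q,\eta,v,f,u$. The given state fixes $z(0)=z_0$ and $\dot z(0)=z_1=O(\rho)$. Let $\vartheta\ge0$ be a nonzero smooth function supported in $(0,1)$, and take
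\[
z(t)=z_0\chi(t/T)+z_1t\chi(t)+\zeta\,\vartheta(T-t).
\]
For $\zeta=0$ we have $\eta(T)=O(\rho)$. After an integration by parts, $\eta(T)$ depends on $\zeta$ only through $\int_0^T\exp(-\beta(T-t))(\beta z-g(z))\,dt$. Since $a_+<\beta$, this increases with $\zeta$ at a rate bounded below. So $\eta(T)=0$ for some $\zeta=O(\rho)$, and the trajectory ends at the steady state.

Along it, $q,\dot q,\eta$ are $O(\rho)$ and $\int g(z)\le C(T\rho^2+\rho/L)$. This gives the bound, because $2\rho^2\le L\rho^3+\rho/L$. For the other direction, we take $z=z_0\chi(1-t/T)-z_1(T-t)\chi(T-t)+\zeta\vartheta(T-t)$ and adjust $\eta(T)$ in the same way.
\end{proof}

\begin{lemma}\label{bound}
For $L=1$ and large $d$, a solution exists, and every solution satisfies $\int_0^{t_f}\ell\le C$.
\end{lemma}

\begin{proof}
We build a competitor. Prescribe $e(t)=e_*+(e^0-e_*)\chi(\eps t)$. The power $\mathcal P=\sigma(e)-\dot e$ satisfies $c\le\mathcal P\le\sigma_*+C\eps$ and $|\dot{\mathcal P}|\le C\eps$. Define $v$ by $v\dot v=\mathcal P-v^2/\tau$, and let $f=\mathcal P/v$. By \eqref{H}, there is $f_1<F$ larger than $f_*$ and $f(0)$. Whenever $f=f_1$ we have $\dot v=f_1-\mathcal P/(\tau f_1)\ge c$, so $v\dot f=\dot{\mathcal P}-f\dot v<0$ if $\eps$ is small. Thus $0<f\le f_1$, and the trajectory is admissible.

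It converges to the steady state, which we join by Lemma~\ref{conn}. We stay there for as long as the distance requires. Finally we raise $f$ to $f_1$ and hold it until $e=0$, which happens because $\tau f_1^2>\sigma_*$. This competitor has $\int\ell\le C$.

Along a minimizing sequence, $t_f$ and $\|u\|_{L^2}$ are bounded. The dynamics are affine in $u$ and the constraints are closed, so a solution exists by weak compactness. The estimate follows from \eqref{id}, since $S$ is bounded at both ends of the race.
\end{proof}

\begin{lemma}\label{loc}
Let $\delta\in(0,1]$ and $r_0>0$. There is $K$ such that, along any optimal trajectory, if
\[
\delta/L\le r\le r_0,\qquad \int_{t'}^{t''}\ell\le Lr^3,\qquad t''-t'\ge5KLr,
\]
then the integral of $\ell$ over $[t'+2KLr,\,t''-2KLr]$ is at most $\delta/L^2$.
\end{lemma}

\begin{proof}
Each of the two end intervals of length $KLr$ contains a time at which $\ell\le r^2/K$. By \eqref{coer}, Lemma~\ref{conn} applies at these two times with $\rho=Cr/\sqrt K$, if $K$ is large. Between them, the mean of $(v-v_*)^2$ is at most $Cr^2/K$, so the distance run is at least $v_*KLr/2$. For large $K$ this exceeds the distance $C(1+L\rho)$ needed for the two connections.

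We can thus compare with the trajectory which goes to the steady state, stays there to complete the distance, and comes back. The integral of $\ell$ over $[t'+KLr,t''-KLr]$ is at most
\[
C(L\rho^3+\rho/L)\le CK^{-1/2}\delta^{-2}Lr^3\le L(r/2)^3 .
\]
This interval has length at least $5KL(r/2)$. We repeat with $r/2,r/4,\dots$ until this number falls below $\delta/L$.
\end{proof}

\subsection{The extremal equations}

Consider an optimal trajectory on $[t',t'']\subset(0,t_f]$, with $e>0$ throughout and $f>0$ at both ends. Take $x$ as the independent variable and replace $f$ by
\[
w=\log\frac{F-f_*}{F-f},\qquad\text{so that }\dot w=\gamma\omega .
\]
We get a problem on a fixed interval, with fixed end points and one state constraint, $f\ge0$. Its data are Lipschitz in the state, with the integrable modulus $C(1+u^2)$. Its Hamiltonian is $G/v$, where
\[
G=\pi(\sigma-fv)+p_v(f-v/\tau)+\gamma p_w(u-h)-p^0(1+\alpha u^2/2).
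\]
The nonsmooth maximum principle \cite[Theorem~9.3.1]{V} provides $p^0\ge0$, costates $\pi,p_v,p_w$, and a nonnegative measure supported in $\{f=0\}$, not all zero. The control maximizes $G$. The costates satisfy the adjoint equations with Clarke's generalized gradient, and the measure is subtracted from the equation for $p_w$. We call these data a \emph{lift}.

Maximization gives $\gamma p_w=p^0\alpha u$. Put $\mu=-G/v$ and $\theta=\pi v-p_v$, and return to the time variable. Where $f>0$, we find
\begin{equation}\label{ext}
\dot\pi=\xi\pi,\qquad \dot\theta=\frac\theta\tau+\mu-(\beta-\xi)\pi v,\qquad \alpha p^0\dot\omega=\gamma(F-f)\Big(\theta+\frac{\alpha p^0}2\varphi'(f)\Big).
\end{equation}
Here $\xi(t)$ lies between the left and right derivatives of $g$ at $z(t)$. The definition of $\mu$ reads
\begin{equation}\label{ham}
\mu v+\pi(\sigma-v^2/\tau)-\theta\dot v+p^0\Big(\frac\alpha2(\omega^2-\varphi(f))-1\Big)=0 .
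\end{equation}
Since $\frac d{dt}g(z)=\xi\dot z$ almost everywhere, differentiating \eqref{ham} shows that $\mu$ is constant on each interval where $f>0$. We need three further facts.

\begin{itemize}
\item[(a)] If $p^0=0$, then $(\pi,\theta)$ never vanishes. Indeed $p_w=0$, and $(\pi,p_v)$ solves a homogeneous linear system. If it vanished, so would the measure.
\item[(b)] If $p^0>0$ and $f(t)=0$, then $\omega(t^-)\ge0$. Indeed $\omega$ can only jump downwards, and $f\ge0$ requires $\omega(t^+)\ge0$.
\item[(c)] If $f(t')>0$, $e>0$ on $[t',t_f)$ and $\dot e(t_f)<0$, there is a lift on $[t',t_f]$ with $p^0u(t_f)=0$. Indeed, nearby trajectories ending at $e=0$ satisfy $e\ge0$ automatically, and $w(t_f)$ is free.
\end{itemize}

We measure the deviation from the steady state by
\[
P=\pi-p^0\lambda,\qquad \Theta=\theta+p^0\alpha M/2,\qquad m=\mu-p^0\mu_* .
\]
The second equation of \eqref{ext}, and \eqref{ham} for $f$ near $f_*$, become
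\begin{gather}
\dot\Theta=\Theta/\tau+m+v(\dot P-\beta P)-\beta p^0\lambda(v-v_*),\label{Th}\\
mv+P(\sigma-v^2/\tau)-\Theta\dot v+p^0(\alpha\omega^2-\ell)=0.\label{ham2}
\end{gather}

\begin{lemma}\label{mult}
For every $\eps>0$ there are $\delta,T>0$ with the following property. If $\int_t^{t+T}\ell\le\delta/L^2$, every lift on an interval containing $[t,t+T]$ has $p^0>0$. With the normalization $p^0=1$, it satisfies at time $t$
\[
|z|+|v-v_*|+|f-f_*|+|\omega|+|m|+|P|+|\Theta|\le\eps/L .
\]
\end{lemma}

\begin{proof}
The first three terms are bounded by \eqref{sup}. If the lemma fails, there is a sequence of lifts, translated to $t=0$, with $\delta\to0$ and $T\to\infty$, which by (a) can be normalized so that
\[
|p^0\omega|+|m|+|P|+|\Theta|=1\ \text{ at time }0,\qquad p^0\le2L/\eps .
\]
Since $|\xi|\le C/L$, the product $p^0\xi$ is bounded. By \eqref{sup}, $p^0(v-v_*)$ and $p^0(f-f_*)$ tend to $0$ uniformly, $p^0\omega\to0$ in $L^2$, and $p^0(\omega^2+\ell)\to0$ in $L^1$.

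The vector $(p^0\omega,m,P,\Theta)$ solves a linear system with bounded coefficients and bounded forcing. A subsequence therefore converges locally uniformly on $[0,\infty)$, and the first component of the limit is $0$. The last equation of \eqref{ext} gives $\Theta=0$, then \eqref{ham2} gives $m=0$, and \eqref{Th} gives $\dot P=\beta P$. Thus $|P(t)|=\exp(\beta t)$. But $\dot P=\xi P+\lambda p^0\xi$ and $\xi\le a_+$ imply $|P(t)|\le C\exp(a_+t)$. This contradicts $a_+<\beta$.
\end{proof}

\subsection{Central part of the race}

For a lift with $p^0=1$, on an interval where $f>0$, set
\[
X_1=Lz,\qquad X_2=L(\sigma_*-fv),\qquad X_3=\dot X_2,\qquad X_4=\dot X_3 .
\]
We have $X_3/L=-\gamma(F-f)v\omega-f(f-v/\tau)$. By \eqref{ext}, $X_4/L$ is a smooth function of $(v,f,\omega,\theta)$, whose derivative in $\theta$ is $-\gamma^2(F-f)^2v/\alpha$. Therefore
\begin{equation}\label{nf}
|\dot X_1-X_2|\le C|X_1|,\qquad \dot X_4=L(B-A\xi),\qquad A=\gamma^2(F-f)^2v^2\pi/\alpha ,
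\end{equation}
where $B$ is a smooth function of $(v,f,\omega,\theta,\pi,\mu)$ which does not depend on $L$. The steady state with $m=P=\Theta=0$ is an equilibrium when $\xi=0$, so $B$ and the $X_i$ vanish there. Near the peak, $L\xi=\pm a_\pm$ when $\pm z>0$.

\begin{proposition}\label{stall}
For every $r_0$ there is $K$ such that, if $1/L\le r\le r_0$ and an optimal trajectory satisfies $\int_{t'}^{t''}\ell\le Lr^3$, then $z=0$ on $[t'+KLr,\,t''-KLr]$.
\end{proposition}

\begin{proof}
Fix a small $\eps$, and take $\delta,T$ from Lemma~\ref{mult}, with $\delta$ small. Lemma~\ref{loc} gives a subinterval on which $\int\ell\le\delta/L^2$. By \eqref{sup}, $e$ and $f$ are positive there, so a lift exists. Except during the last $T$ units of time, Lemma~\ref{mult} gives $|X|+L|B|\le C\eps$ and $c\le A\le C$. By \eqref{nf}, we then have $|\dot X_4|\le C$ and $X_1\dot X_4\le-c|X_1|$. Lemma~\ref{ful}(i) of the Appendix shows that $X=0$, except within one more unit of time from each end. As $Lr\ge1$, the total length removed is $O(Lr)$.
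\end{proof}

Theorem~\ref{th1} follows from Lemma~\ref{bound} and Proposition~\ref{stall} with $L=1$. Indeed, where $z=0$ we have $fv=\sigma_*$, and hence $\frac d{dt}(v^2-v_*^2)=-\beta(v^2-v_*^2)$.

\section{Final part of the race}

We prove Theorem~\ref{th2}, so $L=1$ and $d$ is large. Take any lift on an interval $[T_0,t'']$ with $t''>t_2$. Since $\ell$ decays exponentially on $[T_0,t_2]$, Lemma~\ref{mult} allows us to take $p^0=1$. It also shows that $\pi>0$, and that $m\to0$ as $d\to\infty$.

On $[T_0,t_2]$ we have $X=0$, so $\xi=B/A$. Hence
\[
\xi_0:=(B/A)(t_2)\in[-a_-,a_+].
\]
If $-a_-<\xi_0<a_+$, then Lemma~\ref{ful}(ii) applies at $t_2$ with $k_\pm=A(t_2)(a_\pm\mp\xi_0)$. It gives all the conclusions of Theorem~\ref{th2}. In particular $v$ is not $C^4$ at the zeros, because the third derivative of $X_2=\sigma_*-v\dot v-v^2/\tau$ jumps there.

Suppose therefore that the theorem fails along a sequence $d\to\infty$. Then \emph{every} such lift has $\xi_0\in\{-a_-,a_+\}$. We show that the force would then either increase until the finish line, or hit zero with a negative slope, and that both are impossible.

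\subsection{Choice of the lift}

Let $t_3$ be the first time after $t_2$ at which $e$ or $f$ vanishes. There are three cases.
\begin{itemize}
\item If $e(t_3)>0$, then $f(t_3)=0$. The force must become positive again before $e$ vanishes, so there is a lift with $t''>t_3$. By (b), $\omega(t_3^-)\ge0$.
\item If $e(t_3)=0$ and $\dot e(t_3)<0$, then $t_3=t_f$. We take the lift of (c), for which $\omega(t_3)=-h(f(t_3))<0$.
\item If $e(t_3)=\dot e(t_3)=0$, then $fv=\sigma(0)<\sigma_*$. We decrease $t_3$ slightly, keeping $e<1$ and $fv<\sigma_*$, and take $t''=t_3$.
\end{itemize}
In each case, both of the following statements are false at $t_3^-$:
\[
\text{(I)}\quad e<e_*,\ \ fv>\sigma_*,\ \ \omega>0;\qquad\qquad \text{(II)}\quad e>e_*,\ \ \omega<0 .
\]
After extracting a subsequence, $\xi_0$ does not depend on $d$. Let $\iota=\pm1$ be its sign.

\subsection{The two exceptional exits}

Let $s=(t-t_2)/\tau$, and denote $d/ds$ by a prime (except on $\varphi$). Put $Y=\Theta/(2\lambda)$ and $E=(\beta-\xi)\pi/(\beta\lambda)$. Before $t_3$, the equations become
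\begin{equation}\label{sc}
Y'=Y+v_*-Ev+\frac{\tau m}{2\lambda},\qquad w''=\kappa\exp(-w)\big(Y+\eps_0(\varphi'(f)-M)\big),\qquad v'+v=\tau f .
\end{equation}
The constants satisfy
\[
0.096<\kappa=\frac{2\lambda\tau^2\gamma^2(F-f_*)}\alpha<0.0964,\qquad \eps_0=\frac\alpha{4\lambda}<1.2\cdot10^{-4},\qquad \tau(F-f_*)<3.41 .
\]
Before $t_2$, the quantities $w,w',Y,Y'$ are smooth functions of $v$ which vanish at $v_*$. So they tend to $0$ at $s=0^-$ as $d\to\infty$, and \eqref{sc} gives $(\beta-\xi_0)\pi(t_2)\to\beta\lambda$.

We pass to the limit along a subsequence, weakly for $\xi$ and $E$, and uniformly for the other variables. This is valid on each compact interval on which the limit stays in the region $0<f<F$, $|z|<400$. Such an interval lies before $t_3$ for large $d$. The limit solves \eqref{sc} with $m=0$, and $\xi$ still lies between the one-sided derivatives of $g$. Its initial values are $Y=w=w'=z=0$, $v=v_*$ and $\pi=\beta\lambda/(\beta-\xi_0)$. We set
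\[
y=-\iota Y,\qquad W=-\iota w,\qquad \nu=-\iota(v-v_*).
\]

We first check that $y>0$ for small $s>0$. With $\Delta(s)=\tau\int_0^s|\xi-\xi_0|$, we have
\[
E=\exp(\tau\xi_0s-\iota\Delta)\Big(1+\frac{\iota\Delta'}{\tau(\beta-\xi_0)}\Big),\qquad\text{so}\quad \iota(E-1)\ge cs+c\Delta'-C\Delta .
\]
Also $y=O(s)$, hence $W=O(s^3)$ and $\nu=O(s^4)$. Integrating $y'=y+\iota v(E-1)-\nu$ gives
\[
y\ge cs^2+(c-Cs)\Delta(s)-Cs^5>0 .
\]
As long as $y>0$, \eqref{sc} shows that $W,W',\nu$ are positive. Then $\sigma_*-fv$ has the sign $\iota$, and so has $z$. Consequently $\xi=\xi_0$ and
\begin{equation}\label{yy}
E=\exp(\tau\xi_0s),\qquad y'=y+v_*|E-1|-E\nu,\qquad \nu'+\nu=\tau(F-f_*)\,|\exp(\iota W)-1| .
\end{equation}
For $s\le7$ the condition $|z|<400$ is automatic, because $|\dot z|\le\tau F^2-22<45$ while it holds.

We estimate the solution by means of the functions
\[
R_k(s)=\sum_{i\ge k}\frac{s^i}{i!},\qquad Q=\sinh s-s-\frac{s^3}6,\qquad
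\mathcal I=\Big(\frac s2-\frac94\Big)\exp(s)+\frac{\exp(-s)}4+2+2s+\frac{s^2}2+\frac{s^3}6 .
\]
For $k\ge1$ they vanish at $0$, and $R_2'-R_2=s$, $R_4''=R_2$, $Q'+Q=R_4$, $\mathcal I'-\mathcal I=Q$. The coefficient of $s^i/i!$ in $\mathcal I$ is nondecreasing in $i$, so $\mathcal I/R_2$ is nondecreasing. We use the values
\[
\begin{gathered}
R_2(5)>142.4,\qquad R_3(5)>129.9,\qquad 109<R_4(5)<109.1,\qquad \mathcal I(5)<0.58\,R_2(5),\\
R_2(7)>1088,\qquad R_4(7)<1007,\qquad \mathcal I(7)<1.35\,R_2(7).
\end{gathered}
\]
We also use a comparison, valid for $a>0$:
\begin{equation}\label{cmp}
n(0)=n'(0)=0,\quad n''\le0.0964\,(aR_2+0.08\,n)\quad\Longrightarrow\quad n\le aR_4/10 .
\end{equation}
It holds because $R_4\le R_2$, so that $aR_4/10$ is a supersolution.

\paragraph{The case $\xi_0=-a_-$.}
For $s\le7$ we have $E\le1$ and $0.0099\,s\le v_*|E-1|\le0.0101\,s$. As long as $y>0$, \eqref{yy} gives $y\le0.0101R_2$. As long as $W\le1.02$ too, we have $F-f>1.18$ and $\varphi''<200$, so $\eps_0|\varphi'(f)-M|\le0.08\,W$. Then \eqref{cmp} gives $W\le0.00101R_4<1.02$. By \eqref{yy}, $\nu\le0.00345\,Q$ and
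\[
y\ge0.0099R_2-0.00345\,\mathcal I\ge0.005R_2 .
\]
All these bounds therefore persist up to $s=7$, and $y(7)>5$.

We return to the optimal trajectories. For large $d$, at $s=7$ they satisfy $Y>5$, $w>0$, $w'>0$, $v>v_*$, $z<0$ and $\pi<\lambda$. While $z<0$ we have $-0.003\le\xi\le0$, so $\pi$ does not increase and $E\le1.002$. As $v\le\tau F=8.256$, \eqref{sc} gives $Y'\ge Y-4$. So all these inequalities persist until $t_3$. Thus (I) holds at $t_3^-$, a contradiction.

\paragraph{The case $\xi_0=a_+$.}
For $s\le5$ we have $E\le1.045$ and $0.042\,s\le v_*(E-1)\le0.043\,s$. As long as $y>0$ and $f>0$, we get $y\le0.043R_2$. Let
\[
n=1-\exp(-W)=\frac{f_*-f}{F-f}.
\]
Since $\varphi''<3$ on $[0,f_*]$, we have $n''\le\exp(-W)W''\le\kappa(y+0.08\,n)$. By \eqref{cmp}, $n\le0.0043R_4<0.47$, which implies $f>1$. As $\exp(W)-1\le n/0.53$, \eqref{yy} gives $E\nu\le0.029\,Q$ and
\[
y\ge0.042R_2-0.029\,\mathcal I\ge0.025R_2 .
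\]
These bounds persist up to $s=5$, and $W''\ge\kappa y\ge0.0024R_2$. Hence
\[
y(5)>3.55,\qquad W(5)>0.26,\qquad W'(5)>0.31,\qquad \nu(5)>0,\qquad z(5)>0 .
\]

For large $d$ the optimal trajectories satisfy the same inequalities. Since $E>0$, they satisfy $y'\ge y-4.86$ until $t_3$. Before $t_3$ and for $0\le r\le1.3$, it follows that
\[
y(5+r)\ge4.86-1.31\exp(r)>0,\qquad W''\ge0.12\,y ,
\]
and (II) remains true. If $s=6.3$ were reached before $t_3$, we would have
\[
W(6.3)\ge0.26+1.3\times0.31+0.12\int_0^{1.3}(1.3-r)\big(4.86-1.31\exp(r)\big)dr>0.93 .
\]
But $f\ge0$ means $W\le\log(F/(F-f_*))<0.89$. Thus (II) holds at $t_3^-$, a contradiction. Theorem~\ref{th2} is proved.

\section{The critical distance}

We now prove Theorem~\ref{th3}.

\subsection{Definition}

The cost per unit time at constant velocity is $\mathcal L(v)=1+\frac\alpha2\varphi(v/\tau)$. It is strictly convex on $[0,\tau F)$ and blows up at $\tau F$. Let $\mu_0=\min\mathcal L(v)/v$. Since $b>0$, the function $\mathcal L(v)/v$ has a negative derivative on $(0,v_*]$, and $\mu_0<\mu_*=\mathcal L(v_*)/v_*$.

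For $\mu\in(\mu_0,\mu_*]$, let $\mathcal N(v)=\mu v-\mathcal L(v)$. Its first zero $V_0$ satisfies $V_0\ge v_*$, with equality only for $\mu=\mu_*$. Let $V_1>V_0$ be its maximum point, and define
\[
\Sigma(v)=\frac1\tau\Big(v^2-\frac{2v\mathcal N}{\mathcal N'}\Big),\qquad\text{so that}\quad
\Sigma'=-\frac{2\mathcal N(\mathcal N'-v\mathcal N'')}{\tau(\mathcal N')^2}.
\]
On $[V_0,V_1)$, $\Sigma$ decreases from $V_0^2/\tau\ge\sigma_*$ to $-\infty$. We define $V(e)$ by $\Sigma(V)=\sigma(e)$, and we set $\Pi(e)=\tau\mathcal N'(V)/(2V)>0$. Both are continuous functions of $\sigma(e)$. By construction, for every $v$,
\begin{equation}\label{tan}
\mathcal L(V)+\mathcal L'(V)(v-V)=\mu v+\Pi\Big(\sigma-\frac{v^2}\tau\Big)+\frac\Pi\tau(v-V)^2 .
\end{equation}
We have $V^2/\tau>\sigma$, unless $\mu=\mu_*$ and $e=e_*$. Writing $V_\mu$ to show the dependence on $\mu$, we define
\begin{equation}\label{dc}
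\mathcal D[U]=\int_0^{e^0}\frac{U(e)\,de}{U(e)^2/\tau-\sigma(e)},\qquad d_c=\mathcal D[V_{\mu_*}],\qquad d_{\min}=\lim_{\mu\downarrow\mu_0}\mathcal D[V_\mu].
\end{equation}
For $\mu=\mu_*$ we have $\Sigma'(v_*)=0$. So $V-v_*\ge c|e-e_*|^{1/2}$, and $d_c$ is finite. At $v=V$, the derivative of $\mathcal N/\mathcal N'$ in $\mu$ is $\Pi(V^2/\tau+\sigma)/(\mathcal N')^2>0$. Hence $V_\mu$ decreases with $\mu$, and $\mathcal D[V_\mu]$ increases continuously from $d_{\min}$ to $d_c$. The figure of $2.1$\,km quoted above is $\mathcal D[U]$ for $U=\min\big(\tau F,\,v_*+\sqrt{\tau(\sigma_*-\sigma)}\big)$.

If $D<d_c$, we choose $\mu$ such that $\mathcal D[V_\mu]=D$. Otherwise we take $\mu=\mu_*$.

\subsection{Upper bound on the cost}

Let $U$ be Lipschitz with $v_*<U<\tau F$ on $[0,e^0]$, and extended by constants. Use the feedback $f=U(e/L)/\tau$ until $e=0$. Then $\dot f=O(1/L)$, so
\[
v=U(e/L)+O(\exp(-t/\tau)+1/L),\qquad u=h(f)+O(1/L).
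\]
The distance run is $L\mathcal D[U]+o(L)$, and the cost is $L\int_0^{e^0}\mathcal L(U)(U^2/\tau-\sigma)^{-1}de+o(L)$.

Take $U=\max(V-\eps,v_*)+\delta$, with $\eps$ small and $0<\delta\le2\eps$. For $\delta=2\eps$ we have $\mathcal D[U]<D$. For small $\delta$ we have $\mathcal D[U]>D$: when $\mu<\mu_*$ because $U<V$, and when $\mu=\mu_*$ because the integral diverges at $e_*$ as $\delta\to0$. The distance run is continuous in $\delta$, since $e$ reaches $0$ transversally. For large $L$ it therefore equals $LD$, for some $\delta$ in a fixed compact subset of $(0,2\eps]$.

By \eqref{tan}, $\mathcal L(U)=\mu U-\Pi(U^2/\tau-\sigma)+O(\eps^2)$. Solutions therefore exist and, $\eps$ being arbitrary, they satisfy
\begin{equation}\label{up}
J\le L\Big(\mu D-\int_0^{e^0}\Pi\Big)+o(L).
\end{equation}
In particular $t_f=O(L)$.

\subsection{Lower bound and limit of the trajectories}

Write $\hat e=e/L$. Since $\dot e\le\sigma(\hat e)$, the function $\hat e$ never reaches a zero of $\sigma$. So $V(\hat e)$ stays away from $\tau F$, and $\Pi(\hat e)$ away from $0$. In \eqref{usq}, take $M'$ larger than all the values of $\varphi'(V/\tau)$.

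Cut any interval $[t',t'']$ into $O(\sqrt L)$ windows of length at most $\sqrt L$. On each of them $\hat e$ varies by $O(L^{-1/2})$, and we freeze $V$ and $\Pi$ at their initial values. Since $\psi$ lies above the tangent to $\varphi$ at $V/\tau$,
\[
1+\frac\alpha2u^2\ge\mathcal L(V)+\mathcal L'(V)(v-V)+\tau\mathcal L'(V)\dot v+\frac\alpha\gamma j(f)\dot f .
\]
The last two terms contribute $O(1)$ on each window. We use \eqref{tan} and $\frac d{dt}(e+v^2/2)=\sigma(\hat e)-v^2/\tau$, and we sum over the windows. By uniform continuity of $V$ and $\Pi$,
\begin{equation}\label{low}
\int_{t'}^{t''}\Big(1+\frac\alpha2u^2\Big)\ge\mu\big(x(t'')-x(t')\big)+L\int_{\hat e(t')}^{\hat e(t'')}\Pi+c\int_{t'}^{t''}\big(v-V(\hat e)\big)^2-o(L).
\end{equation}
With \eqref{up}, this gives $\int_0^{t_f}(v-V(\hat e))^2=o(L)$.

In the time $s=t/L$, any sequence of solutions thus has a subsequence along which $(e/L,x/L)$ converges uniformly to a solution of
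\[
\hat e'=\sigma(\hat e)-V(\hat e)^2/\tau,\qquad \hat x'=V(\hat e),
\]
going from $(e^0,0)$ to $(0,D)$. The limit $\hat e$ is strictly decreasing, except that it may rest at $e_*$ on an interval $[s_1,s_2]$. Outside this interval it covers the distance $\mathcal D[V]$. On it, it therefore covers $D-\mathcal D[V]=\max(D-d_c,0)$. This gives the upper estimate in Theorem~\ref{th3}.

Let finally $D>d_c$. We use \eqref{low} on $[0,Ls_1]$ and $[Ls_2,t_f]$. On $[Ls_1,Ls_2]$, where $S$ varies by $o(L)$, we use \eqref{id}. Comparing with \eqref{up} gives $\int_{Ls_1}^{Ls_2}\ell=o(L)$. Proposition~\ref{stall} then applies with $r\to0$, and $e=Le_*$ on $[Ls_1+o(L),Ls_2-o(L)]$. Theorem~\ref{th3} is proved.

\section{Conclusion}

A peak of oxygen uptake, however small, changes the turnpike of a long race. Under \eqref{H}, the runner spends energy until the peak is reached, keeps the rest untouched, and uses it in a final part of bounded duration. For the runner of \cite[Section~4]{AT} on long enough races, this final part begins with infinitely many oscillations. Adding phases to an approximate formula can then never make it exact, and an accuracy $\eps$ on the energy requires at least $c\log(1/\eps)$ monotone pieces.

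These are statements about the model with fixed parameters and a corner in $\sigma$, whereas in \cite{AT} the parameters may be adjusted to each distance. We do not claim that the oscillations could be measured on an athlete. Two questions are left open: whether the entry into the constant phase also oscillates, and from which distance the results hold when $L=1$.

\section*{Appendix: A simplified fourth-order problem}

The following lemma is a perturbed and asymmetric form of classical facts on the Fuller phenomenon; compare \cite{BP,M,B,BM,ZB,DGP}. We include a proof.

\begin{lemma}\label{ful}
Let $k,K>0$, and let $X=(X_1,\dots,X_4)$ be absolutely continuous with
\[
|\dot X_1-X_2|\le K|X_1|,\quad \dot X_2=X_3,\quad \dot X_3=X_4,\quad |\dot X_4|\le K,\quad X_1\dot X_4\le-k|X_1| .
\]
\begin{itemize}
\item[(i)] There is $\eps_1=\eps_1(k,K)>0$ such that, if $|X|\le\eps_1$ on $[t',t'']$, then $X=0$ on $[t'+1,t''-1]$.
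\item[(ii)] Suppose that $X(0)=0$ and that $X$ vanishes identically on no interval $[0,t]$ with $t>0$. Suppose that, as $t\downarrow0$, $\dot X_4\to\mp k_\pm$ on $\{\pm X_1>0\}$, where $k_\pm>0$. Then the small positive zeros of $X_1$ are simple and form a sequence $s_n\downarrow0$. Moreover $s_n/s_{n+2}\to\Lambda>1$, where $\Lambda$ depends only on $k_+/k_-$, and $\max_{[s_{n+1},s_n]}|X_1|$ is of exact order $s_n^4$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\rho=(X_1^6+X_2^8+X_3^{12}+X_4^{24})^{1/24}$. We have $|X_i|\le\rho^{5-i}$, and so $|\dot\rho|\le C$ when $\rho\le1$. For a small $\delta>0$, set
\[
\Phi=X_2X_3-X_1X_4+\delta\big(X_3X_4^3+X_1X_2/\rho^2\big),
\]
with $\Phi=0$ at $X=0$. Then $|\Phi|\le C\rho^5$. For $\rho$ small,
\[
\dot\Phi\ge X_3^2+(k-K\rho)|X_1|+\delta\big(X_4^4-3K|X_3|X_4^2+X_2^2/\rho^2-C|X_1|\big)\ge c\rho^4 .
\]
So $\Phi$ is nondecreasing, and $\frac d{dt}\Phi^{1/5}\ge c$ where $\Phi\ne0$.

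In case (i), $\Phi$ is small throughout. It can therefore be positive only near $t''$ and negative only near $t'$. In between, $\dot\Phi=0$ and thus $\rho=0$.

In case (ii), $\Phi>0$ for small $t>0$, so $ct\le\rho\le Ct$. As $\eps\to0$, the functions $X_i(\eps s)/\eps^{5-i}$ have locally uniform subsequential limits $(Z,Z',Z'',Z''')$ on $[0,\infty)$. The first one converges in $C^1$. Such a limit vanishes only at $s=0$, so the positive zeros of $Z$ are isolated. Elsewhere $Z''''=-\Gamma'(Z)$, with $\Gamma(Z)=\max(k_+Z,-k_-Z)$. It follows that
\[
(Z'Z''-ZZ''')'=(Z'')^2+\Gamma(Z),\qquad Z'Z'''-\tfrac12(Z'')^2+\Gamma(Z)=0 .
\]
At a positive zero we thus have $Z'Z''>0$ and $2Z'Z'''=(Z'')^2$. In other words,
\[
(Z',Z'',Z''')=\pm a\,(r^2/2,\,r,\,1)\qquad\text{with }a,r>0 .
\]
Four integrations show that $Z$ cannot keep one sign near $0$ or near $\infty$. So its zeros form a doubly infinite sequence.

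Consider the arc which starts at such a zero. Let $l$ be its length, let $p=r/l$, and write now $k\in\{k_+,k_-\}$ for the value of $|Z''''|$ on it. Tildes denote the same quantities for the next arc. With $s$ measured from the start of the arc,
\[
|Z|=a\Big(\frac{r^2s}2+\frac{rs^2}2+\frac{s^3}6\Big)-\frac{ks^4}{24}.
\]
Evaluating this function and its derivatives at $s=l$ gives
\[
kl=4a(1+3p+3p^2),\qquad \tilde a=3a(1+2p)^2,\qquad \tilde r=\frac{l(1+3p)}{3(1+2p)} .
\]
The first relation also reads $(1+3p)^3-1=9kr/(4a)$. Applying it to the next arc, we obtain
\[
(1+3\tilde p)^3-1=\frac{\tilde k}k\Big(1+\frac{p^3}{(1+2p)^3}\Big),\qquad \frac{\tilde l}l=\frac{1+3p}{3\tilde p(1+2p)} .
\]
In the first equation, the logarithm of the left side has derivative at least $1$ in $\log\tilde p$. The logarithm of the right side is bounded and has derivative in $[0,1/3]$ with respect to $\log p$. So $\log p\mapsto\log\tilde p$ is a contraction with bounded range. On a doubly infinite sequence of arcs, $p$ must therefore alternate between two values $p_\pm$, determined by $k_+/k_-$.

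Every two arcs, the length is multiplied by
\[
\Lambda=\prod_\pm\frac{1+3p_\pm}{3p_\pm(1+2p_\pm)} .
\]
The arcs accumulate at $0$, so $\Lambda>1$, and the positions of the zeros are multiplied by $\Lambda$ as well. In particular $Z$ is unique up to the scaling $Z(\eps s)/\eps^4$.

Since every limit changes sign and has only simple zeros, $X_1$ has arbitrarily small positive zeros, and all the small ones are simple. Taking $\eps=s_n$ gives the two asymptotic statements.
\end{proof}

\end{document}
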